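\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newcounter{Alg}
\newenvironment{algorithm}[1]{\refstepcounter{Alg}{\flushleft\bf Algorithm \theAlg.}\ \textit{#1}}{}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}

\title{On the Exact Eigenvalue Region of Finite\\ Birth-and-Death Matrices with Catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We determine all possible eigenvalues of the rate matrix of a birth-and-death process with catastrophes, given the number $3\le n<\infty$ of states and a bound on the total rate out of each state. Mass is lost only in state $0$, and this state must be reachable from all others. Katehakis, Smit and Spieksma placed these eigenvalues in the left half-plane. The exact region is bounded by explicit arcs indexed by Farey fractions. For $n\ge6$ it is strictly smaller than the region given by Karpelevich's theorem. Its largest radial gap to the Gershgorin circle has order $1/n$, whereas that theorem gives a gap of only $O(1/n^2)$.

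More generally, we find the eigenvalue region of nonnegative lower Hessenberg matrices in which the diagonal and the first column are free and the other columns have prescribed heights. The region depends on the heights only through the number of disjoint cycles of each length that they permit.

\section{Introduction}
\subsection{Motivation}
A birth-and-death process that can also jump back to its empty state has a rate matrix $B$ that is tridiagonal apart from its first column. Katehakis, Smit and Spieksma \cite{KSS} give algorithms for inverting such matrices and describe their use in queueing and inventory models. Their Theorem~1 states that the eigenvalues of a finite $B$ have negative real part. Its proof uses Gershgorin discs, which take no account of the number of states or of the position of the zeros.

Here we prove the best possible form of that theorem. For a given size and a given bound on the rates, we describe a region that contains every eigenvalue of every invertible $B$, and we show that each of its points is attained. The result also covers matrices with several full columns below the diagonal, an extension raised in \cite[Section 2.1.2]{KSS}.

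The rest of this section states the main theorem and compares it with earlier work. Section~\ref{sec:bound} proves the bound on the eigenvalues. Section~\ref{sec:eigen} constructs the extremal matrices (Algorithm~\ref{alg:ext}) and evaluates the region for $B$. Section~\ref{sec:app} treats shifted linear systems, population models and processes on trees.

\subsection{Preliminaries}
The states are $0,1,\dots,n-1$, with $3\le n<\infty$. The matrix of \cite{KSS} is
\begin{equation}\label{eq:B}
B=\left[\begin{array}{ccccc}
-b^d_0-b^u_0&b^u_0&0&\cdots&0\\
b^d_1+b^z_1&-b^w_1&b^u_1&&\vdots\\
b^z_2&b^d_2&-b^w_2&\ddots&0\\
\vdots&&\ddots&\ddots&b^u_{n-2}\\
b^z_{n-1}&0&\cdots&b^d_{n-1}&-b^w_{n-1}
\end{array}\right].
\end{equation}
The rates are nonnegative, $b_0^d>0$, and all rows but the first sum to zero. We assume that state $0$ can be reached from every state. Without this assumption there is a closed set of states avoiding $0$, and $B$ is singular. It is therefore needed in \cite[Theorem 1]{KSS} as well.

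\begin{definition}
A \emph{profile} is a sequence of integers $h=(h_0,\dots,h_{n-1})$ with $h_0=n$ and $1\le h_i\le n-i$. A matrix has profile $h$ if its $(j,i)$ entry vanishes unless $i-1\le j\le i+h_i-1$. We call $h_i$ the \emph{height} of column $i$.

For $\omega>0$, let $\mathcal B(h,\omega)$ be the set of matrices with profile $h$ such that the off-diagonal entries are nonnegative, the diagonal entries are at least $-\omega$, row $0$ has a negative sum, the other rows sum to zero, and state $0$ can be reached from every state.
\end{definition}

The matrices \eqref{eq:B} correspond to the profile $h^*=(n,2,\dots,2,1)$.

A \emph{cycle} of a matrix is a simple directed cycle in the graph of its nonzero entries; a loop is a cycle of length one. With profile $h$, upward steps have size one, so every cycle has the form
\begin{equation}\label{eq:cycle}
i\to i+1\to\dots\to i+c-1\to i,\qquad 1\le c\le h_i .
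\end{equation}
Fix $1\le q\le n$. Put $i_1=0$, and let $i_{k+1}$ be the smallest $i\ge i_k+q$ with $h_i\ge q$, as long as there is one. Let $d(q)$ be the number of intervals
\begin{equation}\label{eq:I}
I_k=\{i_k,\dots,i_k+q-1\}
\end{equation}
obtained in this way. They are disjoint and cover all columns of height at least $q$. Disjoint cycles of length $q$ have their lowest states in different $I_k$. Hence $d(q)$ is the largest number of disjoint cycles of length $q$ that the profile permits. In particular $d(1)=n$.

Call $\theta\in[0,2\pi)$ a \emph{Farey angle} if $\theta/2\pi$ is a fraction with denominator at most $n$. For any other $\theta$, the number $\theta/2\pi$ lies between two consecutive such fractions in $[0,1]$. Write them in lowest terms as $p/q$ and $p'/s$, labelled so that $q<s$; either may be the smaller fraction. We use the standard facts $|ps-p'q|=1$ and $q+s>n$, which give $s\ge3$. For a positive integer $d$ with $qd\ge2$ put
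\[
\varphi=|q\theta-2\pi p|,\qquad \psi=|s\theta-2\pi p'|/d .
\]
Then
\begin{equation}\label{eq:2pi}
s\varphi+qd\psi=2\pi,
\end{equation}
so $0<\varphi+\psi<\pi$. Let $R_d(\theta)$ be the root $r\in(0,1)$ of
\begin{equation}\label{eq:R}
r^{s/d}\sin\varphi+r^{q}\sin\psi=\sin(\varphi+\psi).
\end{equation}
It exists and is unique, since the left side increases from $0$ to $\sin\varphi+\sin\psi$. Finally, define $R(\theta)=1$ at Farey angles and
\[
R(\theta)=R_{d(q)}(\theta)\quad\text{at all other angles.}
\]
We write $\rho(P)$ for the spectral radius of $P$.

\begin{theorem}\label{thm:main}
Let $3\le n<\infty$, let $h$ be a profile and let $\omega>0$.
\begin{enumerate}[label=\alph*)]
\item Every eigenvalue $\lambda=|\lambda|e^{\ii\theta}$ of a nonnegative matrix $P$ with profile $h$ satisfies
\[|\lambda|\le R(\theta)\,\rho(P).\]
\item For every $\theta$, some stochastic matrix with profile $h$ has the eigenvalue $R(\theta)e^{\ii\theta}$.
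\item The set of all eigenvalues of all matrices in $\mathcal B(h,\omega)$ is exactly
\[
\Omega(h,\omega)=\{\,\omega(re^{\ii\theta}-1):\ 0\le\theta<2\pi,\ 0\le r<R(\theta)\,\}.
\]
\end{enumerate}
For the matrices \eqref{eq:B}, these statements hold with
\begin{equation}\label{eq:dB}
d(1)=n,\qquad d(2)=\lfloor n/2\rfloor,\qquad d(q)=1\quad(3\le q\le n).
\end{equation}
\end{theorem}

The set $\Omega(h,\omega)$ lies in the open disc $|z+\omega|<\omega$, so part c) contains the theorem of \cite{KSS}.

\subsection{Related Literature}
The eigenvalue region of all stochastic matrices of order $n$ was found by Karpelevich \cite{Kar}, following Dmitriev and Dynkin \cite{DD}, and its description was simplified by Ito \cite{Ito}. Kirkland, Laffey and \v{S}migoc \cite[Theorem 1.2]{KLS} put it in polar form. In our notation, its boundary has modulus
\begin{equation}\label{eq:K}
K(\theta)=R_{\lfloor n/q\rfloor}(\theta)
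\end{equation}
at non-Farey angles, and $K(\theta)=1$ at Farey angles. Equation \eqref{eq:R} is their equation with the exponent $\lfloor n/q\rfloor$ replaced by $d$. Applied to $I+B/\omega$, Karpelevich's theorem is the best outer bound for \eqref{eq:B} that we know of. Corollary~\ref{cor:compare} measures how much Theorem~\ref{thm:main} gains over it.

The closest earlier result is Kirkland's region for stochastic Leslie matrices \cite{Kir}. Up to transposition and scaling, these have only a first column and a superdiagonal. The arcs with $d=1$ are his. Verbeken and Ginis \cite{VGcycle} treat another subclass of our pattern, a single directed cycle with loops. They also study a family with two random rows \cite{VGtwo} and matrices with a Toeplitz interior \cite{VGtoep}. Results on subclasses give only inner bounds for \eqref{eq:B}.

Our extremal matrices are a Hessenberg version of the pattern of Johnson and Paparella \cite{JP}: disjoint cycles of length $q$ joined by one of length $s$. The new part of Theorem~\ref{thm:main} is the upper bound. It says that cycles shorter than $q$, whatever their number and weights, cannot move an eigenvalue past the arc. For \eqref{eq:B} this means that holding probabilities and deaths do not enlarge Kirkland's region on any arc with $q\ge3$.

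Two new proofs of Karpelevich's theorem have recently appeared, one by invariant polygons \cite{VGpoly} and one by comparing cycle lengths on a torus \cite{Torus}. We claim no novelty for the use of convexity or of the arithmetic of cycle lengths in this subject. Our argument applies these tools to the pivots of Gaussian elimination, which preserves the zero pattern. It does not use Karpelevich's theorem, which enters only in the comparison.

\section{The Bound on the Eigenvalues}\label{sec:bound}
In this section we prove Theorem~\ref{thm:main}a). Fix a non-Farey angle $\theta$, with denominators $q<s$, and a positive integer $d$ with $qd\ge2$. Put $r=R_d(\theta)$ and $\eta=-\log r>0$. Let $\varepsilon$ be the sign of $q\theta-2\pi p$, and set
\[
w=e^{\eta+\ii\varepsilon\theta},\qquad u=q\eta+\ii\varphi,\qquad v=s\eta/d-\ii\psi .
\]
The numbers $q\theta-2\pi p$ and $s\theta-2\pi p'$ have opposite signs. Together with \eqref{eq:2pi}, this gives
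\begin{equation}\label{eq:lattice}
w^q=e^u,\qquad w^s=e^{dv},\qquad su-qdv=2\pi\ii .
\end{equation}
Our aim is to show that $\det(I-wP)\ne0$ when $\rho(P)<1$.

\subsection{A Line and its Logarithm}
Put $\beta=r^q\sin\psi/\sin(\varphi+\psi)$. By \eqref{eq:R}, $1-\beta=r^{s/d}\sin\varphi/\sin(\varphi+\psi)$. Hence $0<\beta<1$ and
\begin{equation}\label{eq:beta}
\beta e^u+(1-\beta)e^v=\frac{e^{\ii\varphi}\sin\psi+e^{-\ii\psi}\sin\varphi}{\sin(\varphi+\psi)}=1 .
\end{equation}
As $0<\varphi+\psi<\pi$, there is a unique real-linear map $f:\mathbb C\to\mathbb R$ with $f(e^u)=f(e^v)=1$. By \eqref{eq:beta}, $f(1)=1$. We can therefore write $f(z)=\operatorname{Re}(e^{\ii\chi}z)/\cos\chi$ with $|\chi|<\pi/2$.

On $J=\{Y:|Y+\chi|<\pi/2\}$ consider the strictly convex function
\[
g(Y)=\log\cos\chi-\log\cos(Y+\chi).
\]
The exponential maps its epigraph
\[
G=\{X+\ii Y:\ Y\in J,\ X\ge g(Y)\}
\]
homeomorphically onto the half-plane $\{f\ge1\}$, and maps its graph onto the line $\{f=1\}$. Along the segments from $1$ to $e^u$ and from $1$ to $e^v$, the argument runs from $0$ to $\varphi$ and from $0$ to $-\psi$. Thus $[-\psi,\varphi]\subset J$, and
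\[
\A=\{g(Y)+\ii Y:\ -\psi\le Y\le\varphi\}
\]
is an arc from $v$ through $0$ to $u$, on which $f(e^a)=1$.

Since $g(0)=0$ while $g(\varphi)$ and $g(-\psi)$ are positive, we have $g'(-\psi)<0<g'(\varphi)$. The tangents at the ends of $\A$ define the real-linear maps
\[
T_+(X+\ii Y)=X-g'(\varphi)Y,\qquad T_-(X+\ii Y)=X-g'(-\psi)Y .
\]
By strict convexity, $u$ is the unique minimizer of $T_+$ on $G$, and $v$ is the unique minimizer of $T_-$. Comparing with $0\in G$ and using the signs of the slopes, we get
\begin{equation}\label{eq:signs}
T_+(u)<0<T_+(v),\qquad T_-(v)<0<T_-(u).
\end{equation}
Along $\A$ from $v$ to $u$, the map $T_+$ decreases and $T_-$ increases. So
\begin{equation}\label{eq:arc}
T_+(a)\le T_+(v),\qquad T_-(v)\le T_-(a)\le T_-(u)\qquad(a\in\A).
\end{equation}
We will use the two sets
\[
\Gamma=\{T_+\ge0,\ T_-\ge0\},\qquad
\Sigma=\{T_+\ge0,\ T_-\ge(d-1)T_-(v)\}.
\]
Here $\Gamma$ is a convex cone, $\Gamma\subset\Sigma$ and $\Sigma+\Gamma\subset\Sigma$. We write $\Log$ for the principal logarithm.

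\begin{proposition}\label{prop:log}
Let $a\in\A$ and $f(e^az)\ge1$. Then $z\notin(-\infty,0]$ and $a+\Log z\in\A+\Gamma$. If $a=u$, then $T_+(\Log z)\ge0$. If $a=v$, then $T_-(\Log z)\ge0$.
\end{proposition}
\begin{proof}
Put $z_t=1+t(z-1)$ for $0\le t\le1$. Then $f(e^az_t)\ge1$, so $z_t\notin(-\infty,0]$. The path $a+\Log z_t$ is a continuous logarithm of a path in $\{f\ge1\}$, and it starts in $G$. Hence $\xi=a+\Log z$ lies in $G$. This gives $T_+(\xi)\ge T_+(u)$ and $T_-(\xi)\ge T_-(v)$, and with them the last two claims.

If $-\psi\le\operatorname{Im}\xi\le\varphi$, then $\xi$ is a point of $\A$ plus a nonnegative real number, and such numbers lie in $\Gamma$. If $\operatorname{Im}\xi>\varphi$, then $T_-(\xi-u)\ge T_+(\xi-u)\ge0$, so $\xi\in u+\Gamma$. If $\operatorname{Im}\xi<-\psi$, then $T_+(\xi-v)\ge T_-(\xi-v)\ge0$, so $\xi\in v+\Gamma$.
\end{proof}

The next proposition describes the contribution of a cycle of length $c$.

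\begin{proposition}\label{prop:cyc}
Let $\sigma\in\Sigma$, $a\in\A$ and $1\le c\le n$. Then $f(e^{a-\sigma}w^c)\le1$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $a=0$;
\item $a=u$ and $c<s$;
\item $c<q$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $f(e^{a-\sigma}w^c)>1$. Then $e^{a-\sigma}w^c$ has a logarithm $\xi$ in the interior of $G$, so
\begin{equation}\label{eq:contra}
T_+(\xi)>T_+(u)\quad\text{and}\quad T_-(\xi)>T_-(v).
\end{equation}
Since $q$ and $s$ are coprime, $c=xq+ys$ for some integers $x,y$. By \eqref{eq:lattice}, $xu+ydv$ is a logarithm of $w^c$, and replacing $(x,y)$ by $(x+s,y-q)$ adds $2\pi\ii$ to it. We can therefore choose $x,y$ such that
\[
\xi=a-\sigma+xu+ydv,\qquad xq+ys=c .
\]
Because $0<c<q+s$, exactly one of $x$ and $y$ is positive.

Let $x\ge1$ and $y\le0$. By \eqref{eq:signs} and $T_+(\sigma)\ge0$,
\[
T_+(\xi)\le T_+(u)+\bigl[T_+(a)+yd\,T_+(v)\bigr].
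\]
In cases (i) and (ii), both terms in the bracket are nonpositive. In case (iii), $c<q$ forces $y\le-1$, and the bracket is nonpositive by \eqref{eq:arc}. This contradicts \eqref{eq:contra}.

Let $y\ge1$ and $x\le0$. Then $yd\,T_-(v)-T_-(\sigma)\le T_-(v)$, so
\[
T_-(\xi)\le T_-(v)+\bigl[T_-(a)+x\,T_-(u)\bigr].
\]
In case (i), both terms in the bracket are nonpositive. In cases (ii) and (iii), $c<s$ forces $x\le-1$, and the bracket is nonpositive by \eqref{eq:arc}. This again contradicts \eqref{eq:contra}.
\end{proof}

\subsection{A Recursion for the Minors}
Let $P$ be any nonnegative $n\times n$ matrix with $\rho(P)<1$. For a set $U$ of states, let $P_U$ be the principal submatrix on $U$. Since $\rho(P_U)<1$, we have $\det(I-P_U)>0$. Define
\[
D(U)=\frac{\det(I-wP_U)}{\det(I-P_U)},\qquad D(\emptyset)=1 .
\]

\begin{proposition}\label{prop:rec}
For $i\in U$ there are numbers $t_C\ge0$ such that
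\[
D(U)=D(U\setminus\{i\})+\sum_C t_C\bigl(D(U\setminus\{i\})-w^{|C|}D(U\setminus C)\bigr),
\]
where $C$ runs over the cycles of $P_U$ through $i$.
\end{proposition}
\begin{proof}
Write $\Delta_U(z)=\det(I-zP_U)$, and let $\pi_C$ be the product of the entries of $P$ along $C$. Grouping the permutations in the determinant by their cycle through $i$ gives
\[
\Delta_U(z)=\Delta_{U\setminus\{i\}}(z)-\sum_C\pi_Cz^{|C|}\Delta_{U\setminus C}(z).
\]
Put $t_C=\pi_C\Delta_{U\setminus C}(1)/\Delta_U(1)$. At $z=1$ the identity reads $\Delta_{U\setminus\{i\}}(1)/\Delta_U(1)=1+\sum_Ct_C$. Now take $z=w$ and divide by $\Delta_U(1)$.
\end{proof}

\subsection{The Hessenberg Case}
Now let $P$ also have profile $h$, and take $d=d(q)$. Put $D_j=D(\{j,\dots,n-1\})$ and $D_n=1$. By \eqref{eq:cycle} and Proposition~\ref{prop:rec},
\begin{equation}\label{eq:rec}
D_j=D_{j+1}+\sum_{c=1}^{h_j}t_{j,c}\,(D_{j+1}-w^cD_{j+c}),\qquad t_{j,c}\ge0 .
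\end{equation}
We say that $\zeta_j=\Log(D_j/D_{j+1})$ \emph{is defined} if $D_{j+1}\ne0$ and the ratio is not in $(-\infty,0]$. For $j\le k$ we write
\[
S(j,k)=\zeta_j+\dots+\zeta_{k-1},\qquad\text{so that}\qquad e^{S(j,k)}=D_j/D_k .
\]
Call an index $m$ with $q\le m\le n$ \emph{regular} if $\zeta_m,\dots,\zeta_{n-1}$ are defined and $S(m,k)\in\Sigma$ for all $m\le k\le n$.

The key step is that $q$ consecutive columns together obey the bound that Proposition~\ref{prop:log} gives for a single one.

\begin{proposition}\label{prop:window}
Let $m$ be regular and $m-q\le j<m$. Then $\zeta_j$ is defined and $S(j,m)\in\A+\Gamma$. In particular $D_j\neq0$ and $T_-(S(j,m))\ge T_-(v)$.
\end{proposition}
\begin{proof}
By downward induction on $j$ we construct $a_j\in\A$ and $\gamma_j\in\Gamma$ with
\[
S(j,m)=a_j+\gamma_j,\qquad \gamma_j-\gamma_{j+1}\in\Gamma,
\]
starting from $a_m=\gamma_m=0$. Suppose that this has been done for the indices $j+1,\dots,m$. Put $z=D_j/D_{j+1}$ and $a=a_{j+1}$. Since $D_{j+1}=e^{a+\gamma_{j+1}}D_m$, equation \eqref{eq:rec} gives
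\[
e^az=e^a+\sum_ct_{j,c}(e^a-y_c),\qquad y_c=e^{-\gamma_{j+1}}w^c\,D_{j+c}/D_m .
\]
We claim that $f(y_c)\le1$ for each $c$. Put $k=j+c$.

If $k\ge m$, then $y_c=e^{-\sigma}w^c$ with $\sigma=S(m,k)+\gamma_{j+1}\in\Sigma$. Proposition~\ref{prop:cyc}(i) applies.

If $k<m$, then $c<m-j\le q$, and $y_c=e^{a_k-\sigma}w^c$ with $\sigma=\gamma_{j+1}-\gamma_k$. As $j+1\le k$, we have $\sigma\in\Gamma$. Proposition~\ref{prop:cyc}(iii) applies.

Since $f(e^a)=1$, it follows that $f(e^az)\ge1$. By Proposition~\ref{prop:log}, $\zeta_j$ is defined and $a+\zeta_j=a_j+\gamma$ for some $a_j\in\A$ and $\gamma\in\Gamma$. Taking $\gamma_j=\gamma_{j+1}+\gamma$ completes the induction. The bound on $T_-$ follows from \eqref{eq:arc}.
\end{proof}

\begin{proposition}\label{prop:reg}
Every $m$ with $q\le m\le n$ is regular.
\end{proposition}
\begin{proof}
The index $n$ is regular because $0\in\Sigma$. Let $q\le m<n$, and suppose that $m+1,\dots,n$ are regular. By Proposition~\ref{prop:window}, $\zeta_m$ is defined and
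\begin{equation}\label{eq:win}
T_-(S(j,k))\ge T_-(v)\qquad\text{if } m\le j<k\le n \text{ and } k-j\le q .
\end{equation}
Let $m\le j<n$. By \eqref{eq:rec},
\[
e^{\zeta_j}=1+\sum_{c=1}^{h_j}t_{j,c}\bigl(1-e^{-S(j+1,j+c)}w^c\bigr),
\]
and $S(j+1,j+c)\in\Sigma$ because $j+1$ is regular. In this sum $c\le n-j\le n-q<s$. So Proposition~\ref{prop:cyc}(ii) gives $f(e^ue^{\zeta_j})\ge1$, and Proposition~\ref{prop:log} gives
\begin{equation}\label{eq:plus}
T_+(\zeta_j)\ge0 .
\end{equation}
If $h_j<q$, we can also use Proposition~\ref{prop:cyc}(iii) with $a=v$. In the same way this gives
\begin{equation}\label{eq:minus}
T_-(\zeta_j)\ge0\qquad\text{if }h_j<q .
\end{equation}

Now fix $k$ with $m\le k\le n$. By \eqref{eq:plus}, $T_+(S(m,k))\ge0$. Since $m\ge q$, the columns in $\{m,\dots,k-1\}$ of height at least $q$ are covered by the $d-1$ disjoint intervals $I_2,\dots,I_d$ of \eqref{eq:I}. By \eqref{eq:win}, the terms of $S(m,k)$ in any one of these intervals contribute at least $T_-(v)$ to $T_-(S(m,k))$. By \eqref{eq:minus}, each remaining term contributes at least $0$. Hence $T_-(S(m,k))\ge(d-1)T_-(v)$, and $S(m,k)\in\Sigma$.
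\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}a)]
At Farey angles there is nothing to prove. At any other angle, suppose that $|\lambda|>r\rho(P)$, where $r=R(\theta)$. After multiplying $P$ by $r/|\lambda|$, we have $\rho(P)<1$, and both numbers $re^{\pm\ii\theta}$ are eigenvalues of $P$. One of them is $1/w$, so $D_0=0$. But $q$ is regular by Proposition~\ref{prop:reg}, and Proposition~\ref{prop:window} with $m=q$ and $j=0$ gives $D_0\ne0$.
\end{proof}

\section{The Eigenvalues of Matrix \emph{B}}\label{sec:eigen}
\subsection{The Extremal Matrices}
The following construction attains every point of the region.

\begin{algorithm}{A matrix in $\mathcal B(h,\omega)$ with the eigenvalue $\omega(\tau R(\theta)e^{\ii\theta}-1)$, for $0<\tau<1$.}\label{alg:ext}
\begin{itemize}
\item[] Stage 1. Form a matrix $M$ on the states $0,\dots,N-1$, with ones on the superdiagonal and with the following further nonzero entries.
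\begin{enumerate}[label=\alph*)]
\item If $\theta=2\pi p/q$ is a Farey angle, take $N=q$ and $M_{q-1,0}=1$.
\item Otherwise take $d=d(q)$, $N=\max(s,i_d+q)$, $\beta$ as in \eqref{eq:beta}, and
\[
M_{i_k+q-1,\,i_k}=\beta\quad(1\le k\le d),\qquad M_{s-1,0}=(1-\beta)^d .
\]
\end{enumerate}
\item[] Stage 2. Put $x=(I-\tau M)^{-1}e_0$, where $e_0$ is the unit vector of state $0$, and form $\diag(x)^{-1}\,\tau M\diag(x)$.
\item[] Stage 3. Extend this to an $n\times n$ matrix $P$ by setting $P_{j0}=1$ for $j\ge N$ and all other new entries to zero. Return $B=\omega(P-I)$.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{prop:M}
The matrix $M$ is irreducible, $\rho(M)=1$, and $R(\theta)e^{\ii\theta}$ is an eigenvalue of $M$.
\end{proposition}
\begin{proof}
In case a), $M$ is a cyclic permutation matrix of order $q$. In case b), the cycles of $M$ are the disjoint cycles on $I_1,\dots,I_d$ and the cycle on $\{0,\dots,s-1\}$. The latter meets all the others, since $i_d\le n-q\le s-1$. From any state one can climb to $N-1$, which lies on one of these cycles. So state $0$ can be reached from every state, and $M$ is irreducible. Expanding over sets of disjoint cycles gives
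\[
\det(I-zM)=(1-\beta z^q)^d-(1-\beta)^dz^s .
\]
This is positive for $0\le z<1$ and zero at $z=1$, so $\rho(M)=1$ by the Perron--Frobenius theorem. By \eqref{eq:lattice} and \eqref{eq:beta} it also vanishes at $z=w$. Thus $1/w$ and its conjugate are eigenvalues, and one of them is $R(\theta)e^{\ii\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}b) and c)]
A diagonal similarity by the Perron vector makes $M$ stochastic. The extension in Stage 3 is block triangular, respects the profile and keeps the eigenvalues. This proves b).

In Stage 2, $x>0$ by irreducibility, and $\tau Mx=x-e_0$. Hence all rows of $P$ sum to one, except that row $0$ sums to $1-1/x_0<1$. State $0$ can be reached from every state. So Algorithm~\ref{alg:ext} returns a matrix in $\mathcal B(h,\omega)$ with the stated eigenvalue. The remaining point $-\omega$ of $\Omega(h,\omega)$ is obtained by letting $P_{j0}=1$, $j\ge1$, be the only nonzero entries of $P$.

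Conversely, let $B\in\mathcal B(h,\omega)$. Then $P=I+B/\omega$ is substochastic with profile $h$, and from each state one can reach a row with sum less than one. Hence $\rho(P)<1$, and part a) places the eigenvalues of $B$ in $\Omega(h,\omega)$.

Finally, for $h^*$ every column but the last has height at least $2$, and only column $0$ has height at least $3$. This gives \eqref{eq:dB}.
\end{proof}

At the end of \cite[Section 3]{KSS} a sign condition on eigenvectors is conjectured, with the purpose of showing that the spectrum of $B$ is real. By Theorem~\ref{thm:main}c), that conclusion fails for every $n\ge3$. By continuity it still fails if all the rates in \eqref{eq:B} are required to be positive.

\subsection{Comparison with the Karpelevich Region}
We first show that the arcs move outward with $d$.

\begin{proposition}\label{prop:mono}
If $\theta$ is not a Farey angle, $d<d'$ and $qd\ge2$, then $R_d(\theta)<R_{d'}(\theta)$.
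\end{proposition}
\begin{proof}
Use the notation of Section~\ref{sec:bound} for $d$, and put $v'=dv/d'$ and $\psi'=d\psi/d'$. The point $v'$ lies strictly between the points $0$ and $v$ of the graph of $g$. By strict convexity, $f(e^{v'})>1$. Applying $f$ to the identity
\[
r^q\sin\psi'\;e^u+r^{s/d'}\sin\varphi\;e^{v'}=\sin(\varphi+\psi')
\]
gives $r^q\sin\psi'+r^{s/d'}\sin\varphi<\sin(\varphi+\psi')$. This means that $r<R_{d'}(\theta)$.
\end{proof}

\begin{cor}\label{cor:compare}
Let $R$ be the radius for the matrices \eqref{eq:B}, and let $K$ be the Karpelevich radius \eqref{eq:K}.
\begin{enumerate}[label=\alph*)]
\item At a non-Farey angle, $R(\theta)<K(\theta)$ if $3\le q\le n/2$, and $R(\theta)=K(\theta)$ otherwise. The two regions differ exactly when $n\ge6$.
\item For $n\ge4$,
\[
\frac1{2\pi n}\le\sup_\theta\,(1-R(\theta))\le\frac{4\sqrt3\,\pi}{n}+\frac{8\pi^2}{n^2},
\]
whereas $\sup_\theta(1-K(\theta))=O(n^{-2})$.
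\end{enumerate}
\end{cor}
\begin{proof}
Part a) follows from \eqref{eq:dB} and Proposition~\ref{prop:mono}. For $n\ge6$, the arcs that end at the angle $2\pi/3$ have $q=3\le n/2$.

For b), rewrite \eqref{eq:R} as
\begin{equation}\label{eq:gap}
(1-r^{s/d})\sin\varphi+(1-r^q)\sin\psi=(1-\cos\psi)\sin\varphi+(1-\cos\varphi)\sin\psi .
\end{equation}
This gives $1-r\le1-r^q\le\varphi\tan(\psi/2)+\varphi^2/2$. By \eqref{eq:2pi}, $\varphi<2\pi/s<4\pi/n$ and $\psi<2\pi/(qd)$. For $R$ we have $qd\ge3$, so $\tan(\psi/2)<\sqrt3$. For $K$ we have $qd>n/2$, so $\psi<4\pi/n$. Both upper bounds follow.

For the lower bound, take the arc just below $2\pi/3$, on which $q=3$, $s\ge4$ and $d=1$. Choose $\theta$ with $\psi=\pi/3$, so that $\varphi=\pi/s$. The left side of \eqref{eq:gap} is at most $(1-r)(s\varphi+3\psi)=2\pi(1-r)$. The right side is at least $\frac12\sin(\pi/s)\ge1/n$.
\end{proof}

For example, let $n=6$ and $\theta=7\pi/12$. Then $q=3$ and $s=4$, and we find $R(\theta)\approx0.868$ against $K(\theta)\approx0.911$.

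\subsection{Multiple Nonzero Columns}
Let $H$ be a set of columns containing $0$. Extend \eqref{eq:B} by allowing these columns to be full below the diagonal. Theorem~\ref{thm:main} applies, and the definition of $d(q)$ gives the following.

\begin{cor}
For this profile, $d(1)=n$ and $d(2)=\lfloor n/2\rfloor$. For $3\le q\le n$, the number $d(q)$ is the largest size of a subset of $H\cap[0,n-q]$ whose elements are at least $q$ apart. If $H=\{0,\dots,m-1\}$, then
\[
d(q)=\min\bigl(\lceil m/q\rceil,\lfloor n/q\rfloor\bigr)\qquad(3\le q\le n).
\]
\end{cor}

Thus filling in the second and third columns below the diagonal does not change the region. With all columns full, we obtain $R=K$.

\subsection{The Infinite Dimensional Case}
For countably many states the Gershgorin disc cannot be reduced. By Corollary~\ref{cor:compare}b), each $z$ with $|z+\omega|<\omega$ is an eigenvalue of a finite matrix \eqref{eq:B} in $\mathcal B(h^*,\omega)$, for $n$ large enough. Append infinitely many states that jump to $0$ at rate $\omega$. A left eigenvector of the finite matrix, padded with zeros, is then a left eigenvector of the countable one.

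\section{Applications}\label{sec:app}
\subsection{Shifted Systems}
Laplace transforms of transient probabilities lead to the system $x(B-zI)=y$ with complex $z$. The case $z=0$ is the problem of \cite{KSS}.

\begin{cor}
The system $x(B-zI)=y$ has a unique solution for all $y$ and all $B\in\mathcal B(h^*,\omega)$ if and only if $z\notin\Omega(h^*,\omega)$. In that case, elimination of the states in the order $n-1,\dots,0$ meets no zero pivot and solves the system in $O(n)$ arithmetic operations.
\end{cor}
\begin{proof}
The first claim is Theorem~\ref{thm:main}c). A principal submatrix of $P=I+B/\omega$, padded with zeros, has profile $h^*$ and spectral radius less than one. By Theorem~\ref{thm:main}a), the nonzero number $1+z/\omega$ is not among its eigenvalues. So all principal minors of $B-zI$ are nonzero. Eliminating the last remaining state $j$ changes only the entries $(j-1,0)$ and $(j-1,j-1)$, which gives the operation count.
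\end{proof}

\subsection{Stage-Structured Populations}
Consider a population with $n\ge3$ stages, in which individuals stay in their stage or move to an adjacent one, and all offspring enter stage $0$. The projection matrix is nonnegative, and its transpose has profile $h^*$. An oscillating mode with period $2\pi/\theta$ is therefore multiplied in each step, relative to the growth rate, by a factor of modulus at most $R(\theta)$, with $d$ given by \eqref{eq:dB}. This bound is attained. If individuals cannot move back, the profile is $(n,1,\dots,1)$, and the only change is that $d(2)=1$.

\subsection{Catastrophes on a Tree}
When $d=1$, the Hessenberg form is not needed.

\begin{theorem}\label{thm:hub}
Let $P$ be a nonnegative $n\times n$ matrix, and let $\theta$ be a non-Farey angle with $q\ge2$. Suppose that one state lies on every cycle of $P$ of length at least $q$. Then every eigenvalue $\lambda$ of $P$ with argument $\theta$ satisfies $|\lambda|\le R_1(\theta)\rho(P)$, and this bound is attained.
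\end{theorem}
\begin{proof}
Label that state $0$ and take $d=1$, so that $\Sigma=\Gamma$. As in the proof of Theorem~\ref{thm:main}a), it suffices to show that $\det(I-wP)\neq0$ when $\rho(P)<1$.

We show by induction on $|U|$ that, for $0\notin U$ and $i\in U$, both $D(U)$ and $D(U\setminus\{i\})$ are nonzero and their ratio $z=D(U)/D(U\setminus\{i\})$ lies in $e^\Gamma$. Let $C$ be a cycle in $U$ through $i$. Removing its other states one at a time, the induction hypothesis gives $D(U\setminus C)/D(U\setminus\{i\})=e^{-\sigma_C}$ with $\sigma_C\in\Gamma$. By Proposition~\ref{prop:rec},
\begin{equation}\label{eq:hub}
z=1+\sum_Ct_C\bigl(1-e^{-\sigma_C}w^{|C|}\bigr).
\end{equation}
All these cycles are shorter than $q$. Proposition~\ref{prop:cyc}(iii) with $a=u$ and with $a=v$ gives $f(e^uz)\ge1$ and $f(e^vz)\ge1$. By Proposition~\ref{prop:log}, $\Log z\in\Gamma$, which completes the induction.

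Equation \eqref{eq:hub} now also holds, with $\sigma_C\in\Gamma$, when $U$ is the whole state space and $i=0$. Proposition~\ref{prop:cyc}(i) gives $f(z)\ge1$, so $D(U)\ne0$. Equality in the bound is attained by the matrix of Proposition~\ref{prop:M} for the profile $(n,1,\dots,1)$, padded with zeros.
\end{proof}

For instance, let a chain move along the edges of a tree with $n$ vertices, with holding allowed and with jumps to the root from any vertex. Every cycle of length at least three passes through the root. On all arcs with $q\ge3$, its eigenvalues therefore obey the same bound as those of a birth-and-death chain with catastrophes.

\begin{thebibliography}{99}

\bibitem{DD}
N.~Dmitriev and E.~Dynkin.
On characteristic roots of stochastic matrices.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.

\bibitem{Ito}
H.~Ito.
A new statement about the theorem determining the region of eigenvalues of stochastic matrices.
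\emph{Linear Algebra Appl.}, 267:241--246, 1997.

\bibitem{JP}
C.R. Johnson and P.~Paparella.
A matricial view of the Karpelevi\v{c} theorem.
\emph{Linear Algebra Appl.}, 520:1--15, 2017.

\bibitem{Kar}
F.I. Karpelevich.
On the characteristic roots of matrices with nonnegative elements.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 15:361--383, 1951.

\bibitem{KSS}
M.N. Katehakis, L.C. Smit, and F.M. Spieksma.
On the solution to a countable system of equations arising in stochastic processes.
arXiv:1510.05859, 2015.

\bibitem{Kir}
S.~Kirkland.
An eigenvalue region for Leslie matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 13:507--529, 1992.

\bibitem{KLS}
S.~Kirkland, T.~Laffey, and H.~\v{S}migoc.
The Karpelevi\v{c} region revisited.
\emph{J. Math. Anal. Appl.}, 490:124332, 2020. arXiv:2005.02452.

\bibitem{VGcycle}
B.~Verbeken and V.~Ginis.
On the spectral region of $n$-cycle stochastic matrices.
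arXiv:2606.10143, 2026.

\bibitem{VGpoly}
B.~Verbeken and V.~Ginis.
A proof of the Karpelevi\v{c} theorem via invariant polygons.
arXiv:2609.26058, 2026.

\bibitem{VGtwo}
B.~Verbeken and V.~Ginis.
The eigenvalue region of a family of Markov chains with randomness confined to two states.
arXiv:2609.31768, 2026.

\bibitem{VGtoep}
B.~Verbeken and V.~Ginis.
Spectra of stochastic matrices with a Toeplitz interior.
arXiv:2610.42072, 2026.

\bibitem{Torus}
\emph{A proof of the Karpelevi\v{c} theorem by cycles on a torus.}
Preprint, arXiv:2612.43093.

\end{thebibliography}

\end{document}
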